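\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dabc}{{}^{abc}_{\;\;\;0}D_t^{\alpha}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\Ob}{\overline\Omega}
\allowdisplaybreaks

\title[A minimum principle for a fractional SIR model]{A minimum principle for a reaction-diffusion SIR model with ABC fractional derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study optimal vaccination for the reaction-diffusion SIR model with ABC time derivative of Sidi Ammi, Tahiri and Torres, in at most three space dimensions. We prove that the model has a unique nonnegative solution, that an optimal relaxed control exists, and that optimal controls minimize a nonlocal Hamiltonian globally. A corrected form of the known projection formula follows. When the diffusion coefficients are equal and the birth and recovery rates obey an explicit bound, these results hold for every order $\alpha\in(0,1)$, every infection rate and initial data of any size. For arbitrary coefficients they hold when $\alpha$ is close to one. For $\alpha$ close enough to one, depending on the data and on the vaccination weight, we also show that ordinary optimal controls exist, are continuous, and vaccinate at the maximal rate near the final time. If in addition the weight is large, then the necessary conditions are sufficient and the optimal control is unique.
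\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

Fractional derivatives are a common way to put memory into a dynamical model. The Riemann--Liouville and Caputo derivatives have singular kernels, whereas the Atangana--Baleanu derivative in the Caputo sense (the ABC derivative) has a bounded Mittag--Leffler kernel \cite{AB}. This changes the nature of the equations. As shown in \cite{AlRefai,DGGS}, a regular solution can take its initial value only under a compatibility condition on the data. In the integral form of the equation, the right-hand side acts on the solution instantaneously.

Optimal control with singular kernels is well developed. In \cite{BB}, Bergounioux and Bourdin prove a Pontryagin principle for Caputo systems. Lin and Yong \cite{LY} obtain one for singular Volterra equations, and Moon \cite{Moon} includes state constraints. Semilinear subdiffusion is treated in \cite{AGW}. For the Mittag--Leffler kernel, Djida, Mophou and Area \cite{DMA} study a linear diffusion equation. A thermistor problem is considered in \cite{ST}, and a recent compartmental epidemic model in \cite{Y}.

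In \cite{SATT}, Sidi Ammi, Tahiri and Torres formulate a vaccination problem for a reaction-diffusion SIR system with ABC derivative. They state that an optimal control exists (Theorem~5.1) and that it satisfies a first-order projection formula (Theorem~6.1). Related models with Caputo--Fabrizio and Caputo derivatives appear in \cite{ZSE} and \cite{ZST}, and one with fractional diffusion in space in \cite{Ahmad}. The existence proof of \cite{SATT} rests on Lemma~5.2 of that paper, also quoted in \cite{ZSE,ZST}, which bounds the time derivative of a function by the function itself. The functions $\sin(jt)$ show that no such bound holds. The adjoint system of \cite{SATT} also needs correction (Remark~\ref{rem:compare}). We therefore use none of its results.

In this work we replace the first-order condition of \cite{SATT} by a global minimum principle (Theorem~\ref{thm:pmp}). Its Hamiltonian contains the solution map of a nonlinear elliptic system, which describes the instantaneous effect of vaccination. We work in dimension at most three, with bounded nonnegative data and nonzero initial susceptible and infected populations. Besides a necessary bound on the birth rate, we assume one of three hypotheses. The first allows any order $\alpha$ and requires equal diffusion coefficients and a bound on the recovery rate; it covers all the simulations of \cite{SATT}. The second allows susceptibles to diffuse up to $18$ times faster than infectives, for $\alpha$ above a threshold that does not depend on the infection rate, the horizon or the initial data. The third allows arbitrary coefficients, for $\alpha$ above a threshold that depends on the data. Under the same hypotheses the state equation is well posed and an optimal relaxed control exists. For $\alpha$ close enough to one, depending also on the vaccination weight, we obtain a continuous ordinary optimal control (Theorem~\ref{thm:ordinary}). If moreover the weight is large, it is the only solution of the optimality system (Theorem~\ref{thm:sufficient}).

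Several tools come from earlier work. The cubic test function in Section~\ref{sec4} adapts one used by He and Ni \cite{HN} for competition systems. Lemma~\ref{lem:linear} is an instance of subordination \cite{Pruss}. The duality computation in Section~\ref{sec6} follows the pattern of \cite{LY}, and adjoints that are singular at the final time already occur in \cite{BB,LY}. Relaxed controls are classical \cite{Warga}, as is the use of their optimality conditions to obtain ordinary minimizers \cite{Roubicek}.

The text is arranged in the following way. Section~\ref{sec2} contains kernel estimates and Section~\ref{sec3} the model. Sections~\ref{sec4} and \ref{sec5} deal with existence of the state and of an optimal relaxed control. The minimum principle is proved in Section~\ref{sec6}, and orders close to one are studied in Section~\ref{sec7}. We conclude in Section~\ref{sec8}.

\section{Preliminary results}
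\label{sec2}

Let $E_{\alpha,\xi}(z)=\sum_{j\ge0}z^j/\Gamma(j\alpha+\xi)$ and $E_\alpha=E_{\alpha,1}$. For $\alpha\in(0,1)$, set
\[
B(\alpha)=1-\alpha+\frac{\alpha}{\Gamma(\alpha)},\qquad
\gamma=\frac{\alpha}{1-\alpha},\qquad
\kappa=\frac{B(\alpha)}{1-\alpha},\qquad \eps=\frac1\kappa,
\]
\[
k(t)=E_\alpha(-\gamma t^\alpha),\qquad
h(t)=-k'(t)=\gamma t^{\alpha-1}E_{\alpha,\alpha}(-\gamma t^\alpha).
\]
Since $\alpha\le1/\Gamma(\alpha)\le1$, we have $\kappa>1$, $\eps\gamma\le1$ and $1-\alpha\le\eps\le\frac43(1-\alpha)$. Also, $\eps\gamma\to1$ as $\alpha\to1$. We recall from \cite{GKMR} that
\[
0<k\le1,\qquad 0<h(t)\le\gamma t^{\alpha-1},\qquad h(0^+)=+\infty,
\]
and that $t^{\xi-1}E_{\alpha,\xi}(at^\alpha)$ has Laplace transform $\omega^{\alpha-\xi}/(\omega^\alpha-a)$. In particular, $\hat h(\omega)=\gamma/(\omega^\alpha+\gamma)$. Convolution on $(0,t)$ is denoted by $*$.

\begin{definition}[See \cite{AB}]
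The ABC derivative of $g\in H^1(0,T)$, with $g(0)=g^0$, is
\begin{equation}
\label{abc}
\Dabc g=\kappa\,k*g'=\kappa\,(g-kg^0-h*g).
\end{equation}
\end{definition}

The last expression makes sense for any bounded $g$ and any datum $g^0$, and we use it as the definition in that case. Then $\Dabc g=G$ is equivalent to the usual Atangana--Baleanu integral equation $g=g^0+\eps G+\frac{\eps\gamma}{\Gamma(\alpha)}\,t^{\alpha-1}*G$.

\begin{lemma}
\label{lem:gronwall}
Let $a\ge1$, and let $\varphi,g\in L^1(0,T)$ be nonnegative with $\varphi\le g+a\,h*\varphi$.
\begin{enumerate}
\item[(i)] One has $\varphi\le g+\rho_a*g$, where $\rho_a(t)=a\gamma t^{\alpha-1}E_{\alpha,\alpha}((a-1)\gamma t^\alpha)$.
\item[(ii)] If $\alpha\ge3/4$ and $a=1+K\eps$, then $\eps\rho_a(t)\le Ct^{\alpha-1}$. If moreover $g\le M\eps(h+t^{\alpha-1})$, then $\varphi\le CMt^{\alpha-1}$ and $h*\varphi\le CM$. Here $C$ depends only on $K$ and $T$.
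\end{enumerate}
\end{lemma}

\begin{proof}
Iterate the inequality. The remainder $a^jh^{*j}*\varphi$ tends to zero because $h^{*j}\le(\gamma\Gamma(\alpha))^jt^{j\alpha-1}/\Gamma(j\alpha)$. Laplace transforms give $\sum_{j\ge1}a^jh^{*j}=\rho_a$, which proves (i).

The bound on $\eps\rho_a$ follows from $\eps\gamma\le1$. The bound on $\varphi$ then follows from $h+\rho_a*h=\rho_a/a$ and $t^{\alpha-1}*t^{\alpha-1}\le Ct^{2\alpha-1}$. Finally, with $t'=\min(t,\eps)$ and $\int_0^Th\le1$,
\[
\int_0^th(t-s)s^{\alpha-1}ds\le\eps^{\alpha-1}+\gamma\int_0^{t'}(t'-s)^{\alpha-1}s^{\alpha-1}ds
\le\eps^{\alpha-1}+C\eps^{2\alpha-2},
\]
and $\eps^{\alpha-1}\le(1-\alpha)^{\alpha-1}<2$.
\end{proof}

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded connected open set with smooth boundary. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\langle\cdot,\cdot\rangle$ for the $L^2$ product, and $\|\cdot\|$ for the $L^\infty$ norm, maximized over components for vectors. The Neumann Laplacian has domain $W=\{z\in H^2(\Omega):\partial_\nu z=0\}$, which is compactly embedded in $C(\Ob)$. Its semigroup $e^{s\Delta}$ is contractive on every $L^p$, and its kernel is continuous and strictly positive on $(0,\infty)\times\Ob\times\Ob$. Its norms from $L^1$ to $L^2$ and from $L^2$ to $L^\infty$ are at most $C(1+s^{-3/4})$. For functions of time, put $|z|_{p,\omega}=\sup_te^{-\omega t}\|z(t)\|_p$.

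\begin{lemma}
\label{lem:linear}
Let $\lambda>0$, $K\ge0$, $0\le z^0\in L^\infty(\Omega)$ and $\mathcal P_K=(1+\eps K-\eps\lambda\Delta)^{-1}$. Let $z,g:[0,T]\to C(\Ob)$ be bounded, Borel and nonnegative.
\begin{enumerate}
\item[(i)] Suppose that $z\le\mathcal P_0(kz^0+h*z+\eps g)$ and that $\psi:=\kappa(1-\hat h(\omega))\ge1$. Then, for $(p,q)=(1,2)$ and $(p,q)=(2,\infty)$,
\[
|z|_{q,\omega}\le\|z^0\|_q+C\psi^{-1/4}|g|_{p,\omega},\qquad C=C(\Omega,\lambda).
\]
For fixed $\omega$, one has $\psi\to\omega$ as $\alpha\to1$.
\item[(ii)] Suppose that $z^0\not\equiv0$ and $z\ge Z:=\mathcal P_K(kz^0+h*z)$. Then $Z\ge c>0$ on $[T/2,T]\times\Ob$ for $\alpha$ close to one. The constant $c$ and the threshold for $\alpha$ depend only on $\Omega,T,\lambda,K,z^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w_j=h^{*j}*k$, with $w_0=k$. From $k=1-h*1$ and $\int_0^Th<1$ we get $\sum_{j\ge0}w_j=1$. Moreover,
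\[
\mathcal P_K^{j+1}=\int_0^\infty G_j(s)e^{-Ks}e^{\lambda s\Delta}ds,\qquad
G_j(s)=\frac{\kappa^{j+1}s^j}{j!}e^{-\kappa s}.
\]
In case (i), iteration gives $z\le\sum_j\mathcal P_0^{j+1}(w_jz^0+\eps h^{*j}*g)$. We have $|h^{*j}*g|_{p,\omega}\le\hat h(\omega)^j|g|_{p,\omega}$ and $\eps\sum_j\hat h(\omega)^jG_j(s)=e^{-\psi s}$. The estimate follows by integrating $e^{-\psi s}(1+s^{-3/4})$. The limit is read from $\psi=B(\alpha)\omega^\alpha/((1-\alpha)\omega^\alpha+\alpha)$.

In case (ii), iteration gives
\[
Z(t)\ge\int_0^\infty e^{-Ks}e^{\lambda s\Delta}z^0\,\pi_t(ds),
\]
where $\pi_t(ds)=\sum_jw_j(t)G_j(s)ds$ is a probability measure. For $\xi>0$ and $a=\kappa/(\kappa+\xi)$,
\[
\int_0^\infty e^{-\xi s}\pi_t(ds)=\sum_ja^{j+1}w_j(t)=aE_\alpha(-a\xi\eps\gamma t^\alpha),
\]
as one checks by a Laplace transform in $t$. As $\alpha\to1$, this tends to $e^{-\xi t}$ uniformly on $[T/2,T]$. Apply the continuity theorem for Laplace transforms along sequences $\alpha_j\to1$, $t_j\to t$. It shows that $\pi_t([T/4,2T])\ge1/2$ for all $t\in[T/2,T]$ once $\alpha$ is close to one. Positivity of the heat kernel ends the proof.
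\end{proof}

\section{Model formulation}
\label{sec3}

Let $y=(S,I,R)$ be the densities of susceptible, infected and recovered individuals, and $N=S+I+R$. The model of \cite{SATT} on $Q_T=[0,T]\times\Omega$ is
\begin{equation}
\label{state}
\begin{aligned}
\Dabc S&=\lambda_1\Delta S+\mu N-\beta SI-dS-uS,\\
\Dabc I&=\lambda_2\Delta I+\beta SI-(d+r)I,\\
\Dabc R&=\lambda_3\Delta R+rI-dR+uS,
\end{aligned}
\end{equation}
with homogeneous Neumann conditions and datum $y^0=(S_0,I_0,R_0)$. The diffusion coefficients $\lambda_i$ and the birth, death, recovery and infection rates $\mu,d,r,\beta$ are positive constants. We assume that $0\le y^0\in L^\infty(\Omega)^3$, $S_0\not\equiv0$ and $I_0\not\equiv0$. Given a weight $\theta>0$, the vaccination rate $u$ is chosen to minimize
\begin{equation}
\label{cost}
J(u)=\|I\|_{L^2(Q_T)}^2+\|I(T)\|_2^2+\theta\|u\|_{L^2(Q_T)}^2 .
\end{equation}
Let $V=\{v\in L^2(\Omega):0\le v\le1\}$. The admissible set $U_{ad}$ consists of the Borel maps $u:[0,T]\to V$.

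Write $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, let $e_1,e_2,e_3$ be the canonical basis of $\mathbb R^3$, and let $f(y,u)$ be the reaction term of \eqref{state}. Its Jacobian in $y$ is
\[
F(y,v)=\begin{pmatrix}
\mu-d-v-\beta I&\mu-\beta S&\mu\\
\beta I&\beta S-d-r&0\\
v&r&-d
\end{pmatrix}.
\]
By \eqref{abc}, at each instant \eqref{state} is an elliptic system of the form
\begin{equation}
\label{slice}
\kappa y-\Lambda\Delta y-f(y,v)=\kappa m,\qquad y\in W^3.
\end{equation}

\begin{definition}
\label{def:sol}
A solution of \eqref{state} is a bounded nonnegative Borel map $y:[0,T]\to C(\Ob)^3$ such that, for every $t$, $y(t)$ solves \eqref{slice} with $v=u(t)$ and $m=m(t)$. Here $m=ky^0+h*y$ is called the memory.
\end{definition}

The memory is continuous in $L^\infty(\Omega)^3$ and satisfies $m(0)=y^0$, while the state jumps when the control does. In particular, $I(T)$ depends on $u(T)$. We therefore identify two controls only if they agree for almost every $t$ and at $t=T$.

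Put $\kappa_d=\kappa+d$. Summing \eqref{slice} at $t=0$ and integrating gives $(\kappa_d-\mu)\int_\Omega N(0)=\kappa\int_\Omega(S_0+I_0+R_0)$. Thus no solution exists unless $\mu<\kappa_d$. We say that \textbf{(H)} holds if $\mu<\kappa_d$ and at least one of the following is true:
\begin{enumerate}
\item[(H1)] $\lambda_1=\lambda_2=\lambda_3$ and $r<\kappa_d$;
\item[(H2)] $\lambda_1\le18\lambda_2$ and $\kappa>\kappa_0$, where $\kappa_0=\kappa_0(\lambda_1/\lambda_2,\mu,r)$ is fixed in the proof of Proposition~\ref{prop:regular};
\item[(H3)] $\alpha\ge\alpha_0$, where $\alpha_0<1$ is fixed in the proof of Theorem~\ref{thm:state} and depends only on the data.
\end{enumerate}
By the \emph{data} we mean $\Omega,T,y^0,\lambda_i,\mu,d,r,\beta$, but not $\alpha$ or $\theta$.

\begin{remark}
Since $\kappa>1$, (H) holds for all $\alpha\in(0,1)$ if the $\lambda_i$ are equal and $\mu,r\le1+d$. This is the case in \cite[Table~1]{SATT}. There $\beta\|S_0\|=45$, while $\kappa\le20$ for the fractional orders simulated, so the infection term in \eqref{slice} is not a small perturbation.
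\end{remark}

\section{Existence of solution}
\label{sec4}

We first solve \eqref{slice}, always with $\mu<\kappa_d$.

\begin{lemma}
\label{lem:slice}
For $0\le m\in L^\infty(\Omega)^3$ and $v\in V$, system \eqref{slice} has a nonnegative solution. Every nonnegative solution satisfies
\begin{equation}
\label{slicebounds}
\|y\|\le C_0\|m\|,\qquad y_i\ge(1+\eps K-\eps\lambda_i\Delta)^{-1}m_i,
\end{equation}
with $C_0=3\kappa\lambda_{\max}/((\kappa_d-\mu)\lambda_{\min})$ and any $K\ge1+d+r+\beta\|y\|$.
\end{lemma}

\begin{proof}
For $z\in C(\Ob)^3$, define $\mathcal Tz=(S,I,R)\ge0$ by solving in turn
\begin{align*}
(\kappa_d+v+\beta z_2^+-\lambda_1\Delta)S&=\kappa m_1+\mu(z_1^++z_2^++z_3^+),\\
(\kappa_d+r-\lambda_2\Delta)I&=\kappa m_2+\beta Sz_2^+,\\
(\kappa_d-\lambda_3\Delta)R&=\kappa m_3+rI+vS.
\end{align*}
The map $\mathcal T$ is continuous and compact, and its fixed points are the nonnegative solutions of \eqref{slice}. Suppose that $z=\tau\mathcal Tz$ with $0\le\tau\le1$. Then $Z=\lambda_1S+\lambda_2I+\lambda_3R$ satisfies
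\[
(\kappa_d-\tau\mu)N-\Delta Z=\kappa(m_1+m_2+m_3).
\]
As $\lambda_{\min}N\le Z\le\lambda_{\max}N$, the maximum principle gives $N\le C_0\|m\|$. Schaefer's theorem now gives existence. The lower bound follows from $f_i(y,v)\ge-Ky_i$.
\end{proof}

For $L\ge\|y^0\|$, let $\cM_L=\{m\in L^\infty(\Omega)^3: m\ge k(T)y^0,\ \|m\|\le L\}$. For $m\in\cM_L$, \eqref{slicebounds} shows that $S,I>0$ on $\Ob$. We call $L$ \emph{regular} if, for all $(m,v)\in\cM_L\times V$, the nonnegative solution $y=Y(m,v)$ of \eqref{slice} is unique and
\[
A(m,v)=\kappa-\Lambda\Delta-F(y,v):W^3\to L^2(\Omega)^3
\]
is injective.

\begin{proposition}
\label{prop:regular}
Under (H1) or (H2), every $L$ is regular. For arbitrary coefficients, a given $L$ is regular for all sufficiently large $\kappa$.
\end{proposition}

\begin{proof}
Let $y=(S,I,R)$ be a nonnegative solution. We treat two cases together: either $y+z$ is another nonnegative solution and $\tau=1$, or $Az=0$ and $\tau=0$. In both,
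\begin{equation}
\label{diff}
Az=\tau\beta z_1z_2(e_2-e_1),
\end{equation}
and we must show that $z=0$. For $\kappa\ge2\mu$ we have $C_0\le6\lambda_{\max}/\lambda_{\min}$. The maximum principle then gives $\kappa\|z\|\le C_L\|z\|$ with $C_L$ independent of $\kappa$, which proves the last assertion.

For the first assertion, let $M=\kappa_d+r-\beta S-\lambda_2\Delta$. Then
\[
MI=\kappa m_2,\qquad Mz_2=\beta(I+\tau z_2)z_1.
\]
Put $\varphi=z_2/I$, so that $1+\tau\varphi>0$ on $\Ob$, and $\Phi(s)=s|s|/(1+\tau s)$. Where $1+\tau s>0$ we have $\Phi'(s)=|s|(2+\tau s)/(1+\tau s)^2\ge0$. Multiply the identity $I\,Mz_2-z_2MI=-\lambda_2\operatorname{div}(I^2\nabla\varphi)$ by $\Phi(\varphi)$ and integrate. This gives
\begin{equation}
\label{cubic}
\beta\int_\Omega z_1z_2|z_2|
=\int_\Omega\Big(\kappa m_2z_2\Phi(\varphi)+\lambda_2I^2\Phi'(\varphi)|\nabla\varphi|^2\Big)\ge0 .
\end{equation}
System \eqref{diff} also yields two relations in which neither $\beta$ nor $y$ appears:
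\begin{align}
\kappa_d(z_1+z_2)-\Delta(\lambda_1z_1+\lambda_2z_2)&=\mu(z_1+z_2+z_3)-vz_1-rz_2,\label{lin1}\\
\kappa_dz_3-\lambda_3\Delta z_3&=vz_1+rz_2.\label{lin2}
\end{align}

Assume (H1). Adding \eqref{lin1} and \eqref{lin2} shows that $z_1+z_2+z_3=0$. Then \eqref{cubic} and H\"older's inequality give $\|z_2\|_3\le\|z_3\|_3$. Equation \eqref{lin2} becomes $(\kappa_d+v-\lambda_3\Delta)z_3=(r-v)z_2$. Testing it with $z_3|z_3|$ gives $\kappa_d\|z_3\|_3\le\max(1,r)\|z_2\|_3$. Since $\kappa_d>\max(1,r)$, we get $z=0$.

Assume now that $\ell=\lambda_1/\lambda_2\le18$. We claim that
\[
G(s,i)=(s+i)(\ell s+i)|\ell s+i|-(1+4\ell)\,s\,i|i|
\]
is positive for $(s,i)\ne(0,0)$. The function $G$ is even and positively homogeneous of degree three, and $G(1,0)=\ell^2$. For $s\ge0$,
\begin{align*}
G(s,1)&=(1-\ell s)^2+s\big((1+\ell s)^2-1\big)>0,\\
G(s,-1)&=(s-1)(\ell s-1)|\ell s-1|+(1+4\ell)s .
\end{align*}
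The first term of $G(s,-1)$ equals $1$ at $s=0$, and is negative only for $s$ strictly between $1$ and $1/\ell$. If $\ell<1$, its modulus there is less than $s$. If $1<\ell\le18$, its modulus there is at most
\[
\ell s(1-s)(\ell s-1)\le\tfrac14(\ell-1)^2s<(1+4\ell)s .
\]
This proves the claim, and so $G\ge c_\ell(|s|^3+|i|^3)$ with $c_\ell>0$.

Set $X=\|z_1\|_3+\|z_2\|_3$ and $w=\ell z_1+z_2$. From \eqref{lin2} we have $\|z_3\|_3\le(1+r)X$. Testing \eqref{lin1} with $w|w|$ and using \eqref{cubic}, we find
\[
\kappa_d\int_\Omega G(z_1,z_2)\le\kappa_d\int_\Omega(z_1+z_2)w|w|\le C(\ell,\mu,r)X^3 .
\]
Hence $\kappa X^3\le\kappa_0X^3$ with $\kappa_0=4C(\ell,\mu,r)/c_\ell$, and $z=0$ if $\kappa>\kappa_0$.
\end{proof}

With the weak topology of $L^2$, the sets $\cM_L$ and $V$ are compact and metrizable. Let $A^*=\kappa-\Lambda\Delta-F^{\top}$, with domain $W^3$.

\begin{corollary}
\label{cor:Y}
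Let $L$ be regular, and give $\cM_L\times V$ the weak topology.
\begin{enumerate}
\item[(i)] The map $Y:\cM_L\times V\to C(\Ob)^3$ is continuous.
\item[(ii)] The operators $A$ and $A^*$ have uniformly bounded inverses from $L^2(\Omega)^3$ to $W^3$. The maps $(m,v,g)\mapsto A^{-1}g$ and $(m,v,g)\mapsto(A^*)^{-1}g$ are continuous from $\cM_L\times V\times L^2(\Omega)^3$ to $C(\Ob)^3$.
\item[(iii)] If $z=Y(m',v')-Y(m,v)$ and $\delta=\|m'-m\|+\|v'-v\|$, then
\[
\|z\|\le C\delta,\qquad
\big\|z-A^{-1}\big(\kappa(m'-m)+(v'-v)S(e_3-e_1)\big)\big\|\le C\delta^2,
\]
where $A$ and $S$ are taken at $(m,v)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The values of $Y$ are bounded in $W^3$. Along a convergent sequence $(m_j,v_j)$ they have uniformly convergent subsequences, and each limit solves the limit system. Uniqueness gives (i).

The operator $A$ is injective and Fredholm of index zero, hence invertible. Suppose that $\|z_j\|_{H^2}=1$ and $A(m_j,v_j)z_j\to0$. Along a subsequence, $(m_j,v_j)$ converges and $z_j$ tends uniformly to an element of the kernel of the limit operator, that is, to zero. Then $(\kappa-\Lambda\Delta)z_j\to0$ in $L^2$, a contradiction. So the inverses are uniformly bounded. Since $A^*$ is the $L^2$ adjoint of $A$, its inverse has the same $L^2$ norm, and the $H^2$ bound follows from the equation. Continuity is proved as in (i).

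For (iii), we have
\[
Az=\kappa(m'-m)+(v'-v)(S+z_1)(e_3-e_1)+\beta z_1z_2(e_2-e_1),
\]
so $\|z\|\le C(\delta+\|z\|^2)$. By uniform continuity of $Y$, the quadratic term can be absorbed when $\delta$ is small. For the other values of $\delta$, use the boundedness of $Y$. The same identity then gives the second estimate.
\end{proof}

A \emph{relaxed control} is a pair $(\sigma,v_T)$, where $(\sigma_t)_{t\in[0,T]}$ is a Borel family of probability measures on $V$ and $v_T\in V$. The weak and strong topologies of $V$ have the same Borel sets. An ordinary control $u\in U_{ad}$ corresponds to $\sigma_t=\delta_{u(t)}$ and $v_T=u(T)$. A bar denotes the average with respect to $\sigma_t$. The memory of a relaxed control is defined by
\begin{equation}
\label{volterra}
m=ky^0+h*\bar y,\qquad \bar y(t)=\int_VY(m(t),v)\,\sigma_t(dv).
\end{equation}

\begin{theorem}
\label{thm:state}
Assume (H). There is a regular $L$ such that, for every relaxed control, \eqref{volterra} has a unique solution $m\in C([0,T];L^\infty(\Omega)^3)$ with values in $\cM_L$. For every $u\in U_{ad}$, system \eqref{state} has exactly one solution, namely $y(t)=Y(m(t),u(t))$. The same $L$ can be used for all $\alpha\in[\alpha_0,1)$.
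\end{theorem}

\begin{proof}
Let $m$ solve \eqref{volterra} on some $[0,T']\subset[0,T]$, with values in $\cM_L$ for some regular $L$. We first find a bound $\|m(t)\|\le L_0$ that is independent of $L$, $T'$ and $\sigma$. By \eqref{slicebounds},
\[
|m|_{\infty,\omega}\le\|y^0\|+C_0\hat h(\omega)|m|_{\infty,\omega}.
\]
A large $\omega$ gives such a bound for each fixed $\alpha$.

Next we make $L_0$ independent of $\alpha$ near one. Let $\kappa\ge2\mu$ and $P_i=(1-\eps\lambda_i\Delta)^{-1}$. Averaging \eqref{slice} gives
\[
\bar y_i=P_i(ky_i^0+h*\bar y_i+\eps\bar f_i).
\]
We apply Lemma~\ref{lem:linear}(i) three times, with constants that depend only on the data. The mass $\mathcal N(t)=\|\bar N(t)\|_1$ satisfies
\[
\mathcal N\le k\|S_0+I_0+R_0\|_1+h*\mathcal N+\eps\mu\mathcal N .
\]
View $\mathcal N$ as a function that is constant in space. Choosing $\omega$ large and then $\alpha$ close to one, we absorb the last term and get $\mathcal N\le C$. Since $\bar f_1\le\mu\bar N$, the case $(p,q)=(1,2)$ gives $\|\bar S(t)\|_2\le C$. Finally, \eqref{slicebounds} shows that $\bar f_i\le C\|m(t)\|(1+\bar S)$ for each $i$. The case $(p,q)=(2,\infty)$ therefore gives
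\[
|m|_{\infty,\omega}\le\|y^0\|+|\bar y|_{\infty,\omega}\le2\|y^0\|+C\psi^{-1/4}|m|_{\infty,\omega}.
\]
Enlarging $\omega$ and then $\alpha$ once more, we obtain a uniform $L_0$.

Take $L=L_0+1$. We fix $\alpha_0\ge3/4$ so that, for $\alpha\ge\alpha_0$, the uniform bound holds and this $L$ is regular. This is possible by Proposition~\ref{prop:regular}. Under (H1) or (H2), $L$ is regular in any case.

Replace $m(t)$ inside $Y$ in \eqref{volterra} by its componentwise minimum with $L$. By Corollary~\ref{cor:Y}(iii), the right-hand side is then a contraction for $|\cdot|_{\infty,\omega}$, with $\omega$ large, on the continuous maps $m\ge k(T)y^0$. By the a priori bound, the norm of the fixed point never reaches $L$. So the fixed point is the unique solution of \eqref{volterra}. The memory of any solution of \eqref{state} solves \eqref{volterra} as long as its norm is at most $L$. It agrees with $m$ on that interval, and therefore on all of $[0,T]$.
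\end{proof}

\section{Existence of an optimal relaxed control}
\label{sec5}

The cost \eqref{cost} extends to relaxed controls by
\[
J(\sigma,v_T)=\int_0^T\!\!\int_V\big(\|Y_2(m(t),v)\|_2^2+\theta\|v\|_2^2\big)\sigma_t(dv)\,dt+\|Y_2(m(T),v_T)\|_2^2 .
\]
For Borel families of probability measures on a Polish space $Z$, write $\sigma^j\to\sigma$ if $\iint\varphi\,d\sigma_t^j\,dt\to\iint\varphi\,d\sigma_t\,dt$ for every bounded $\varphi(t,v)$ that is measurable in $t$ and continuous in $v$. By truncation, $\varphi$ may be multiplied by an integrable function of $t$. We use three standard facts \cite{CRV}. If $Z$ is compact, every sequence has a convergent subsequence. The integral of a nonnegative lower semicontinuous function of $v$ is lower semicontinuous for this convergence. Every $\sigma$ is the limit of a sequence of Dirac families $\delta_{u_j(t)}$.

\begin{theorem}
\label{thm:relaxed}
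Assume (H). An optimal relaxed control exists, and its cost equals $\inf_{U_{ad}}J$. Moreover, for every relaxed control there are $u_j\in U_{ad}$ such that, for all $u\in U_{ad}$,
\begin{equation}
\label{approx}
J(u_j)\to J(\sigma,v_T),\qquad
\|u_j-u\|_{L^2(Q_T)}^2\to\int_0^T\!\!\int_V\|v-u(t)\|_2^2\,\sigma_t(dv)\,dt .
\end{equation}
\end{theorem}

\begin{proof}
Give $V$ its weak topology, and let $\sigma^j\to\sigma$ and $v_T^j\to v_T$, with memories $m^j$ and $m$. The functions
\[
g^j(t)=\int_0^th(t-s)\int_VY(m(s),v)(\sigma_s^j-\sigma_s)(dv)\,ds
\]
tend to zero at each point of $[0,T]\times\Ob$. They are equicontinuous, because $h$ is integrable and $Y$ has compact range in $C(\Ob)^3$. So they tend to zero uniformly. Since $\|m^j-m\|\le\|g^j\|+C\,h*\|m^j-m\|$, Lemma~\ref{lem:gronwall} shows that $m^j\to m$ uniformly. By Corollary~\ref{cor:Y}, the two terms of $J$ that contain $Y_2$ converge. The remaining term is lower semicontinuous, so compactness yields a minimizer.

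Given $(\sigma,v_T)$, choose $\delta_{u_j}\to\sigma$ for the strong topology of $V$, and set $u_j(T)=v_T$. The preceding argument applies. Now $\|v\|_2^2$ and $\|v-u(t)\|_2^2$ are continuous in $v$, which gives \eqref{approx} and the equality of the two infima.
\end{proof}

\begin{remark}
The states themselves are not compact. Let $u_j$ switch between $0$ and $1$ on consecutive intervals of length $1/j$. The memories converge, but $Y(m,0)\ne Y(m,1)$ because $S>0$. Hence no subsequence of the states converges strongly in $L^2(Q_T)$.
\end{remark}

\section{Necessary optimality conditions}
\label{sec6}

Assume (H), and fix a relaxed control with memory $m$. Write $(S,I,R)(t,v)=Y(m(t),v)$ and $A(t,v)=A(m(t),v)$. A subscript $T$ means evaluation at $(T,v_T)$. The adjoint system is
\begin{equation}
\label{adjoint}
\begin{gathered}
A_T^*\,p_T=I_Te_2,\qquad A^*(t,v)\,p(t,v)=\kappa q(t)+I(t,v)e_2,\\
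q(t)=h(T-t)p_T+\int_t^Th(s-t)\bar p(s)\,ds,\qquad 0\le t<T .
\end{gathered}
\end{equation}
Eliminating $p$ leaves a linear Volterra equation for $q$. By Corollary~\ref{cor:Y}(ii), its kernel has norm at most $Ch(s-t)$ on $C(\Ob)^3$. The Neumann series of Lemma~\ref{lem:gronwall} gives a unique solution $q\in L^1(0,T;C(\Ob)^3)$, with $\|q(t)\|\le C(T-t)^{\alpha-1}$. Thus $\bar p$ is integrable and locally bounded on $[0,T)$, and so $q$ is continuous there.

For an ordinary control, $p(t)=p(t,u(t))$ solves
\begin{equation}
\label{adjointord}
\kappa\Big(p-\int_t^Th(s-t)p(s)\,ds\Big)-\Lambda\Delta p-F^\top p=Ie_2+\kappa h(T-t)p_T
\end{equation}
with Neumann conditions. Define the Hamiltonian
\[
H(t,v)=\|Y_2(m(t),v)\|_2^2+\theta\|v\|_2^2+2\kappa\langle q(t),Y(m(t),v)\rangle,\qquad v\in V.
\]
We abbreviate $[p]=p_1-p_3$ and $\Pi(s)=\min(1,\max(0,s))$.

\begin{theorem}
\label{thm:pmp}
Assume (H). Let $(\sigma,v_T)$ be an optimal relaxed control, or an ordinary control that minimizes $J$ over an $L^2(Q_T)$-neighborhood in $U_{ad}$. Then:
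\begin{enumerate}
\item[(i)] for almost every $t$ and $\sigma_t$-almost every $v$,
\[
H(t,v)=\min_{v'\in V}H(t,v');
\]
\item[(ii)] $v_T$ minimizes $\|Y_2(m(T),v)\|_2$ over $V$.
\end{enumerate}
Consequently, for almost every $t$ and $\sigma_t$-almost every $v$,
\begin{equation}
\label{projection}
v=\Pi\Big(\frac{S(t,v)\,[p(t,v)]}{\theta}\Big),
\end{equation}
and, almost everywhere in $\Omega$,
\begin{equation}
\label{terminal}
v_T=1\ \text{ where }[p_T]>0,\qquad v_T=0\ \text{ where }[p_T]<0 .
\end{equation}
\end{theorem}

\begin{proof}
Changing $v_T$ affects only the terminal cost, and does not move an ordinary control in $L^2(Q_T)$. This proves (ii).

Let $\sigma'$ be any Borel family and $\sigma^\varrho=\sigma+\varrho(\sigma'-\sigma)$. We have $J(\sigma^\varrho,v_T)\ge J(\sigma,v_T)$ for small $\varrho>0$. For an ordinary local minimizer $u$, this follows from \eqref{approx} applied to $\sigma^\varrho$, since the second limit is then at most $\varrho T|\Omega|$. Put
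\[
w(t)=\int_VY(m(t),v)(\sigma_t'-\sigma_t)(dv).
\]
The memory $m^\varrho$ of $\sigma^\varrho$ satisfies
\[
m^\varrho-m=h*\Big(\int_V\big(Y(m^\varrho,v)-Y(m,v)\big)\,d\sigma^\varrho+\varrho w\Big).
\]
Lemma~\ref{lem:gronwall} and the first estimate of Corollary~\ref{cor:Y}(iii) give $m^\varrho-m=O(\varrho)$. The second estimate then gives $m^\varrho=m+\varrho\xi+O(\varrho^2)$, uniformly in $t$ and $x$, where $\xi$ is the continuous solution of
\[
\xi=h*\zeta,\qquad \zeta=\kappa\,\overline{A^{-1}\xi}+w .
\]
Differentiating the cost at $\varrho=0$, we obtain
\begin{equation}
\label{variation}
0\le\int_0^T\!\!\int_V\big(\|I(t,v)\|_2^2+\theta\|v\|_2^2\big)(\sigma_t'-\sigma_t)(dv)\,dt+2\kappa X,
\end{equation}
where
\[
X=\int_0^T\overline{\langle Ie_2,A^{-1}\xi\rangle}\,dt+\langle p_T,\xi(T)\rangle .
\]
Fubini's theorem and the equation for $q$ give
\[
\int_0^T\langle q,\zeta\rangle\,dt=\langle p_T,\xi(T)\rangle+\int_0^T\langle\bar p,\xi\rangle\,dt .
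\]
The equation for $p$ gives $\langle\bar p,\xi\rangle=\langle q,\zeta-w\rangle+\overline{\langle Ie_2,A^{-1}\xi\rangle}$. Hence $X=\int_0^T\langle q,w\rangle\,dt$, and \eqref{variation} becomes
\[
\int_0^T\!\!\int_VH(t,v)(\sigma_t'-\sigma_t)(dv)\,dt\ge0 .
\]
Take $\sigma_t'=\delta_{v'}$ on an arbitrary Borel set of times and $\sigma_t'=\sigma_t$ elsewhere. Let $v'$ run through a countable strongly dense subset of $V$. Since $H(t,\cdot)$ is strongly continuous, we get $\int_VH(t,\cdot)\,d\sigma_t\le\inf_VH(t,\cdot)$ for almost every $t$. This is (i).

By Corollary~\ref{cor:Y}(iii), the derivative of $H(t,\cdot)$ at $v$ in the direction $v'-v$ is
\[
2\langle Ie_2+\kappa q,A^{-1}((v'-v)S(e_3-e_1))\rangle+2\theta\langle v,v'-v\rangle
=2\langle\theta v-S[p],v'-v\rangle .
\]
At a minimizer it is nonnegative for all $v'\in V$, which is \eqref{projection}. In the same way, (ii) gives $\langle S_T[p_T],v'-v_T\rangle\le0$ for all $v'\in V$. Since $S_T>0$, this is \eqref{terminal}.
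\end{proof}

\section{Orders close to one}
\label{sec7}

Here the diffusion coefficients are arbitrary and $\alpha\ge\alpha_0$. The constants $c,C,C_1>0$, and the meaning of ``$\eps$ small'', depend only on the data. We call a relaxed control an \emph{extremal} if it satisfies \eqref{projection} and \eqref{terminal}. For $t<T$, set
\[
\tau=T-t,\qquad \eta=\eps^2h(\tau),\qquad \phi(t,v)=S(t,v)[p(t,v)].
\]
Note that $1+\eta\le1+\eps h(\tau)\le C\tau^{\alpha-1}$.

Let $P=\operatorname{diag}(P_1,P_2,P_3)$, where $P_i=(1-\eps\lambda_i\Delta)^{-1}$ preserves order and constants. We have $Y=P(m+\eps f(Y,v))$, and $Y$ is bounded uniformly in $\alpha$ by Theorem~\ref{thm:state}. So, for $\eps$ small,
\begin{equation}
\label{lipY}
\|Y(m,v)-Y(m',v')\|\le(1+C\eps)\|m-m'\|+C\eps\|v-v'\|.
\end{equation}
As an operator on $L^\infty(\Omega)^3$,
\begin{equation}
\label{neumann}
\cR:=\kappa(A^*)^{-1}=\sum_{j\ge0}(\eps PF^\top)^jP,\qquad\|\cR\|\le1+C\eps .
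\end{equation}
In this notation, $p_T=\eps\cR_T(I_Te_2)$ and $p=\cR(q+\eps Ie_2)$. If $p=\cR g$ and $p'=\cR'g'$ correspond to $(y,v)$ and $(y',v')$, then the resolvent identity and the form of $F$ give
\begin{equation}
\label{resolvent}
\begin{gathered}
p-p'=\cR'\big(g-g'+\eps(F-F')^\top p\big),\\
\|(F-F')^\top p\|\le C\|y-y'\|\,\|p\|+\|v-v'\|\,\|[p]\|.
\end{gathered}
\end{equation}

\subsection{Existence of an ordinary optimal control}

The adjoint is unbounded near $T$, so a small $\eps$ does not by itself make \eqref{projection} uniquely solvable. The next lemma shows that the singular part of $\phi$ has a definite sign.

\begin{lemma}
\label{lem:switch}
For $\eps$ small, every relaxed control satisfies, for all $t<T$ and $v,v'\in V$,
\begin{gather}
\|p(t,v)\|\le C(1+\eps h(\tau)),\qquad\|[p(t,v)]\|\le C(1+\eta),\label{pa}\\
[p_T]>0,\qquad\phi(t,v)\ge c\eta-C,\label{pb}\\
\|\phi(t,v)-\phi(t,v')\|\le C\eps(1+\eta)\|v-v'\|.\label{pc}
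\end{gather}
\end{lemma}

\begin{proof}
Since $\|p_T\|\le C\eps$, we have
\[
\|\bar p(t)\|\le(1+C\eps)\int_t^Th(s-t)\|\bar p(s)\|\,ds+C\eps(1+h(\tau)).
\]
By Lemma~\ref{lem:gronwall}(ii) in the variable $\tau$, the function $b(t)=\int_t^Th(s-t)\bar p(s)\,ds$ satisfies $\|b(t)\|\le C$. Thus
\begin{equation}
\label{split}
p(t,v)=\cR(b+\eps Ie_2)+\eps h(\tau)\,\cR\cR_T(I_Te_2),
\end{equation}
and the first term is bounded by $C$. Now $F^\top e_2=(\beta I,\beta S-d-r,0)$, so \eqref{neumann} gives
\begin{align*}
[\cR_T(I_Te_2)]&=\eps\beta P_1(I_TP_2I_T)+O(\eps^2),\\
[\cR\cR_T(I_Te_2)]&=\eps\beta\big(P_1(IP_2^2I_T)+P_1^2(I_TP_2I_T)\big)+O(\eps^2).
\end{align*}
Apply Lemma~\ref{lem:linear}(ii) to $\bar S$ and $\bar I$, using \eqref{slicebounds}. It shows that $S(t,v)\ge c$ and $I(t,v)\ge c$ for $t\in[T/2,T]$ and all $v$. In particular, $I_T\ge c$. For $\eps$ small, both displayed quantities therefore lie between $c\eps$ and $C\eps$. With \eqref{split}, this proves \eqref{pa}, and \eqref{pb} for $t\ge T/2$. For $t<T/2$ we have $\eta\le C$, so the bound on $\phi$ follows from \eqref{pa} after enlarging $C$.

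By \eqref{pa}, $\eps\|p\|\le C(1+\eta)$. Hence \eqref{lipY} and \eqref{resolvent} give
\[
\|p(t,v)-p(t,v')\|\le C\eps\big(\eps+\eps\|p\|+\|[p]\|\big)\|v-v'\|\le C\eps(1+\eta)\|v-v'\|.
\]
Together with \eqref{lipY} and \eqref{pa}, this proves \eqref{pc}.
\end{proof}

\begin{theorem}
\label{thm:ordinary}
There is $c_*>0$, depending only on the data, such that the following holds if $1-\alpha\le c_*\min(1,\theta)$. The cost $J$ attains its minimum on $U_{ad}$. Every extremal, and in particular every optimal relaxed control, coincides for almost every $t$ and at $t=T$ with an ordinary control $u^*\in C([0,T]\times\Ob)$. Moreover, $u^*=1$ on $[T-\delta,T]\times\Ob$ for some $\delta>0$.
\end{theorem}

\begin{proof}
Fix an extremal. For $t<T$, define $\Psi_t:V\to V$ by $\Psi_t(v)=\Pi(\phi(t,v)/\theta)$. By \eqref{pb}, there is $C_1$ such that
\begin{equation}
\label{saturation}
\Psi_t\equiv1\quad\text{whenever}\quad\eta\ge C_1(1+\theta).
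\end{equation}
At all other times, \eqref{pc} shows that $\Psi_t$ has Lipschitz constant at most $C\eps(1+\theta)/\theta$ in $L^\infty(\Omega)$. This is at most $1/2$ if $c_*$ is small. So every $\Psi_t$ has a unique fixed point $u^*(t)$, which belongs to $C(\Ob)$. By \eqref{projection}, $\sigma_t=\delta_{u^*(t)}$ for almost every $t$.

Since $m$ and $q$ are continuous, so is $t\mapsto\Psi_t(v)$. The inequality
\[
\|u^*(t)-u^*(t')\|\le2\|\Psi_t(u^*(t))-\Psi_{t'}(u^*(t))\|
\]
shows that $u^*$ is continuous on $[0,T)\times\Ob$. As $h(0^+)=+\infty$, \eqref{saturation} gives $u^*(t)=1$ for $t$ near $T$. By \eqref{pb} and \eqref{terminal}, $v_T=1$ as well.

Finally, Theorem~\ref{thm:relaxed} provides an optimal relaxed control. It is an extremal by Theorem~\ref{thm:pmp}, and hence it is ordinary.
\end{proof}

\begin{remark}
\label{rem:compare}
The adjoint system of \cite{SATT} has $F$ in place of $F^\top$, lacks the last term of \eqref{adjointord}, and imposes $p(T)=I(T)e_2$. If that value is attained continuously in $L^2$, the formula of \cite[Theorem~6.1]{SATT} forces $u^*(t)\to0$ as $t\to T$. In the range of Theorem~\ref{thm:ordinary}, every optimal control equals $1$ near $T$. So the optimality system of \cite{SATT} does not hold as stated for solutions in the sense of Definition~\ref{def:sol}. The same fact explains why we close the constraint $\|u\|_{L^\infty(Q_T)}<1$ used there.
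\end{remark}

\subsection{Sufficient optimality conditions}

\begin{theorem}
\label{thm:sufficient}
There are $\alpha_*<1$ and $\theta_*\ge1$, depending only on the data, such that for $\alpha_*\le\alpha<1$ and $\theta\ge\theta_*$ there is exactly one extremal. In this range, \eqref{projection} and \eqref{terminal} are necessary and sufficient for global optimality, and the optimal control is unique.
\end{theorem}

\begin{proof}
Let $\theta\ge1$ and let $\eps$ be small. An optimal extremal exists by Theorem~\ref{thm:ordinary}, so it is enough to prove uniqueness. Let $u,u'$ be the continuous representatives of two extremals, with states $y,y'$ and adjoints $p,p'$. Put
\[
D=\sup_{t\in[0,T]}\|y(t)-y'(t)\|,\qquad\chi(t)=\|u(t)-u'(t)\|,\qquad\zeta=p-p'.
\]
By \eqref{saturation}, $1+\eta\le C\theta$ whenever $\chi(t)\ne0$. So \eqref{projection}, \eqref{pa} and \eqref{resolvent} give
\begin{equation}
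\label{u1}
\theta\chi\le C(1+\eta)D+C\|[\zeta]\|,\qquad
\|(F-F')^\top p\|\le CD\|p\|+C\theta\chi .
\end{equation}
Since $u(T)=u'(T)=1$ and $\|p_T\|\le C\eps$, \eqref{resolvent} also gives
\[
\zeta_T:=p_T-p_T'=\eps\cR_T'\big((I_T-I_T')e_2\big)+O(\eps^2D).
\]
As $\cR'\cR_T'=P^2+O(\eps)$ and $P$ is diagonal, it follows that
\begin{equation}
\label{u2}
\|\zeta_T\|\le C\eps D,\qquad\|[\cR'\zeta_T]\|\le C\eps^2D .
\end{equation}
For $t<T$,
\begin{equation}
\label{u3}
\zeta=\cR'\Big(h(\tau)\zeta_T+\int_t^Th(s-t)\zeta(s)\,ds+\eps(I-I')e_2+\eps(F-F')^\top p\Big).
\end{equation}
By \eqref{u1} and \eqref{pa}, $\|(F-F')^\top p\|\le CD\tau^{\alpha-1}+C\|\zeta\|$. Inserting this in \eqref{u3} and absorbing the term $C\eps\|\zeta\|$, we get
\[
\|\zeta(t)\|\le(1+C\eps)\int_t^Th(s-t)\|\zeta(s)\|\,ds+C\eps D\big(h(\tau)+\tau^{\alpha-1}\big).
\]
By Lemma~\ref{lem:gronwall}(ii), the integral is at most $CD$. Now apply $[\,\cdot\,]$ to \eqref{u3}, and use \eqref{u1}, \eqref{u2} and $\eps\|p\|\le C(1+\eta)$. This gives
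\[
\|[\zeta]\|\le C(1+\eta)D+C\eps\theta\chi .
\]
For $\eps$ small, the first inequality of \eqref{u1} then yields $\theta\chi\le C(1+\eta)D$. Hence
\[
\chi(t)\le CD\qquad\text{and}\qquad\chi(t)\le C\theta^{-1}D\,(T-t)^{\alpha-1}.
\]
On the other hand, \eqref{lipY} gives $\|y-y'\|\le(1+C\eps)\,h*\|y-y'\|+C\eps\chi$. By Lemma~\ref{lem:gronwall},
\[
\|y(t)-y'(t)\|\le C\eps\chi(t)+C\int_0^t(t-s)^{\alpha-1}\chi(s)\,ds\le C(\eps+\theta^{-1})D,
\]
where we used $(T-s)^{\alpha-1}\le(t-s)^{\alpha-1}$ and $\alpha\ge3/4$. For $\eps$ small and $\theta$ large, this forces $D=0$, and so $\chi=0$.
\end{proof}

\section{Conclusion}
\label{sec8}

We treated the ABC reaction-diffusion SIR model as a family of elliptic systems coupled through a memory variable. Under hypothesis (H), which includes the parameters simulated in \cite{SATT}, this gave a unique nonnegative state, an optimal relaxed control, and a global minimum principle that implies the corrected projection formula. For orders close enough to one, optimal controls are ordinary, continuous and maximal near the final time. If the vaccination weight is also large, the optimality system determines the global minimizer. We have not decided whether an ordinary optimal control exists outside the range of Theorem~\ref{thm:ordinary}, and we make no claim on uniqueness of the state when none of (H1)--(H3) holds.

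\end{document}
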